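\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qad}{Q^{\mathrm{ad}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}

\title{Fractional Regularity of Optimal Coefficients in an Obstacle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a tracking problem in which the symmetric coefficient matrix of an obstacle problem is the control. The matrix lies between two positive multiples of the identity, and only its $L^2$ norm is penalized. We admit Lipschitz domains in any dimension $d\ge2$, bounded loads, sufficiently integrable targets, and Lipschitz obstacles that are negative on the boundary. We prove that every $L^2$-local minimizer, and the gradient of its state, has fractional Sobolev regularity of a positive, non-explicit order.

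For a fixed radius of local optimality, the estimate is uniform in the parameter of a penalty regularization. Thus regularized global minimizers converge, along a subsequence, in fractional Sobolev norms and not only in $L^p$. If the ratio of the control bounds is less than two, the same is true for arbitrary stationary points of the regularized problems. The limits satisfy a system of C-stationarity.
\end{abstract}

\maketitle

\section{Introduction}
Optimality conditions for the control of obstacle problems are commonly obtained by penalizing the obstacle and passing to the limit, see, e.g.,~\cite{Barbu,ItoKunisch}. If the control is the leading coefficient, this limit requires strong convergence of the controls, which pointwise bounds alone do not provide. For the identification of a matrix in an elliptic equation, Deckelnick and Hinze~\cite{DeckelnickHinze} derived strong convergence from $H$-convergence and convergence of the optimal values. Simon and Wollner~\cite{SimonWollner} carried this argument over to the obstacle problem, see also~\cite{Hehl}. For planar domains and constant obstacles, their Theorem~4.4 shows that global minimizers of the regularized problems converge in $L^p$, $p<\infty$, along a subsequence. They then derive optimality conditions for the limit. The argument uses global optimality and gives no smoothness of the control.

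Sobolev regularity is known in optimal design for compliance and energy functionals, see~\cite{Casado} and the overview~\cite{BCM}. There, the adjoint is a multiple of the state and the problem reduces to a convex one. For more general functionals, a maximum principle is available for equations, see~\cite{Wachsmuth}. However, we know of no differentiability result for the optimal coefficients of the tracking problem considered here, even without an obstacle.

The contribution of this work is such a result. Under Assumptions~\ref{ass:data} and~\ref{ass:reg}, which cover all dimensions $d\ge2$ and Lipschitz obstacles, we prove that a control $q$ with state $u$ satisfies
\[
\|q(\cdot+h)-q\|_{L^1}+\|\nabla u(\cdot+h)-\nabla u\|_{L^2}^2\le C(|h|+\delta)^s
\]
if it is optimal up to an error $\delta$ in a ball of fixed radius. Both $s>0$ and $C$ are independent of the regularization parameter, and the unregularized problem is included. If the control bounds satisfy $q_{\max}<2q_{\min}$, it is enough that $q$ satisfies the regularized first order conditions up to $\delta$. Hence the convergence theorem of~\cite{SimonWollner} holds in stronger norms and, for such bounds, without any minimality.

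We follow the route from a Caccioppoli inequality to fractional differentiability that is known for quasiconvex integrals, see Evans~\cite{Evans}, Kristensen and Mingione~\cite{KristensenMingione}, and in particular De~Filippis, Kristensen, Mingione and Strong~\cite{DKMS}. We also use hole filling~\cite{Widman} and the sum and difference of the normalized gradients of state and adjoint, which are familiar from optimal design, see, e.g.,~\cite{Allaire}. Two difficulties are specific to our problem. First, the Caccioppoli inequality is useful only if state and adjoint are balanced by a weight that changes from cube to cube. We therefore measure oscillation by a superadditive quantity that does not depend on this weight. Second, the control-to-state map is not smooth. We deal with this by tying an auxiliary regularization parameter to the length scale.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:reg} provides uniform estimates for its regularization. Section~\ref{sec:osc} establishes the decay of oscillations. The main estimate is proved in Section~\ref{sec:main} and is used in Section~\ref{sec:limit} to pass to the limit.

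\section{The Coefficient Control Problem}\label{sec:problem}
The problem under consideration is
\begin{equation}\label{eq:P}\tag{$\mathrm{P}_\infty$}
\begin{aligned}
\min_{q\in\Qad,\,u\in K}\ &J(q,u)=\frac12\|u-u_d\|^2+\frac\alpha2\|q\|^2\\
\text{s.t. }&(q\nabla u,\nabla(v-u))\ge(f,v-u)\quad\forall v\in K,
\end{aligned}
\end{equation}
where $K=\{v\in H^1_0(\Omega)\mid v\ge\psi\}$ and $\Qad$ is the set of measurable functions with values in
\[
\cQ=\{A\in\R^{d\times d}_{\mathrm{sym}}\mid q_{\min}I\preccurlyeq A\preccurlyeq q_{\max}I\}.
\]
We abbreviate $a=q_{\min}$ and $b=q_{\max}$.

\begin{assumption}\label{ass:data}
The domain $\Omega\subset\R^d$, $d\ge2$, is bounded, and its boundary can be flattened locally by bi-Lipschitz maps. We have $0<a<b$, $\alpha>0$, $f\in L^\infty(\Omega)$, and $u_d\in L^{m_0}(\Omega)$ for some $m_0\ge2$ with $m_0>d/2$. The obstacle $\psi$ is Lipschitz continuous on $\overline\Omega$ and negative on $\partial\Omega$.
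\end{assumption}

The setting of~\cite{SimonWollner} is the case $d=m_0=2$ with constant $\psi$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and scalar product, and $\|\cdot\|_m$ for the $L^m$ norm. Matrices carry the Frobenius product $A:B$, and $A[v]=Av\cdot v$. The projection of $\R^{d\times d}$ onto $\cQ$ is denoted by $P$. Controls are extended to $\R^d$ by $P(0)=aI$, and functions in $H^1_0(\Omega)$ by zero. Norms of $\Delta_hv=v(\cdot+h)-v$ are taken over $\R^d$. Constants hidden in $\lesssim$ may depend on the data and on the radius $\varrho$ in Definition~\ref{def:opt}, but not on controls, regularization parameters, tolerances or length scales.

All $L^m$ norms with $m<\infty$ induce the same topology on $\Qad$. Local minimizers are understood in this topology.

\begin{remark}
By the estimates of Meyers and Gr\"oger~\cite{Meyers,Groger}, there is $\widehat p\in(2,\infty)$, depending only on $\Omega,a,b$, such that $\|\nabla v\|_{\widehat p}\lesssim\|\nabla\cdot(q\nabla v)\|$ for all $q\in\Qad$ and $v\in H^1_0(\Omega)$. With $\nu=1/2-1/\widehat p$, H\"older's inequality gives
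\begin{equation}\label{eq:groger}
\|\chi\nabla v\|\lesssim\|\chi\|_1^\nu\,\|\nabla\cdot(q\nabla v)\|\qquad\text{whenever }\|\chi\|_\infty\lesssim1.
\end{equation}
Further, the points of $\Omega$ within distance $r$ of $\partial\Omega$ form a set of measure $\lesssim r$.
\end{remark}

\begin{remark}\label{rem:compact}
Let $1\le m<\infty$ and $0<s<1$. Let $v_k$ be bounded in $L^m$ and supported in $\overline\Omega$, with $\|\Delta_hv_k\|_m^m\lesssim(|h|+\delta_k)^s$ and $\delta_k\to0$. By the Kolmogorov--Riesz theorem, a subsequence converges in $L^m$. Its limit $v$ belongs to $W^{\sigma,m}$ for $0<\sigma<s/m$, since $\int\|\Delta_hv\|_m^m|h|^{-d-\sigma m}\,dh<\infty$. If all $\delta_k$ vanish, dominated convergence in this integral yields convergence in $W^{\sigma,m}$.
\end{remark}

\section{The Regularized Problem}\label{sec:reg}
For $1\le\gamma<\infty$, we replace the variational inequality by
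\begin{equation}\label{eq:state}
-\nabla\cdot(q\nabla u)=f+\lambda,\qquad\lambda=\gamma\phi_\gamma(\psi-u),\qquad u\in H^1_0(\Omega),
\end{equation}
and call the resulting control problem $(\mathrm P_\gamma)$. The following conditions are part of~\cite[Assumption~3.1]{SimonWollner}.

\begin{assumption}\label{ass:reg}
The function $\phi_\gamma\in C^2(\R)$ equals $\max(0,x)$ outside $(0,\frac1{2\gamma})$. With $M$ independent of $\gamma$, it satisfies $0\le\phi_\gamma'\le2$, $|\phi_\gamma''|\le M\gamma$ and $\phi_\gamma(x)\le Mx\phi_\gamma'(x)$.
\end{assumption}

By monotonicity, \eqref{eq:state} has a unique solution $S_\gamma(q)$. Let $S_\infty(q)$ solve the variational inequality, and put $j_\gamma(q)=J(q,S_\gamma(q))$. For $1\le\gamma\le\infty$, monotonicity also gives
\begin{equation}\label{eq:cont}
a\|\nabla(S_\gamma(\tilde q)-S_\gamma(q))\|\le\|(\tilde q-q)\nabla S_\gamma(q)\|,
\end{equation}
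so $S_\gamma$ and $j_\gamma$ are continuous on $\Qad$. For $\gamma<\infty$, the adjoint $p\in H^1_0(\Omega)$ is defined by
\begin{equation}\label{eq:adjoint}
-\nabla\cdot(q\nabla p)=u-u_d-\mu,\qquad\mu=\gamma\phi_\gamma'(\psi-u)p.
\end{equation}

\begin{lemma}\label{lem:bounds}
For $q\in\Qad$ and $1\le\gamma<\infty$, we have
\begin{gather*}
\|\nabla u\|+\|u\|_\infty+\|\nabla p\|+\|p\|_\infty+\|\mu\|_1\lesssim1,\\
\|\nabla\cdot(q\nabla u)\|+\|\nabla\cdot(q\nabla p)\|\lesssim\gamma.
\end{gather*}
\end{lemma}
\begin{proof}
Let $c_0=-\max_{\partial\Omega}\psi>0$ and $v_0=(\psi+c_0)_+\in K$. Since $\lambda(u-v_0)\le0$, testing with $u-v_0$ bounds $\nabla u$. The choice $v=v_0$ bounds $\nabla S_\infty(q)$ in the same way. For $k\ge\|\psi\|_\infty$, the penalty can be dropped when testing with $(u-k)_+$ or $-(-u-k)_+$. Stampacchia's truncation method, see~\cite[Chapter~II, Appendix~B]{KS}, then bounds $\|u\|_\infty$. The same arguments apply to $p$, because $\phi_\gamma'\ge0$ and $m_0>d/2$.

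Let $\tau_k(x)=\max(-k,\min(k,x))$. As in~\cite{ItoKunisch,SimonWollner}, testing~\eqref{eq:adjoint} with $\tau_k(p)/k$ and letting $k\to0$ gives $\|\mu\|_1\le\|u-u_d\|_1$. The bounds on the divergences follow from the equations.
\end{proof}

Next, we need a rate for the regularization error that is uniform in the control.

\begin{lemma}\label{lem:rate}
Let $q\in\Qad$, $1\le\gamma<\gamma'\le\infty$, $u=S_\gamma(q)$ and $u'=S_{\gamma'}(q)$. Then
\[
\|(\psi-u)_+\|_\infty+\|\nabla(u'-u)\|^2+|j_{\gamma'}(q)-j_\gamma(q)|\lesssim\gamma^{-1/4}.
\]
\end{lemma}
\begin{proof}
For $k\ge\frac1{2\gamma}$, let $z=(\psi-u-k)_+\in H^1_0(\Omega)$ and $A_k=\{z>0\}$. Since $\lambda\ge\gamma z$, testing~\eqref{eq:state} with $-z$ gives
\[
a\|\nabla z\|^2+\gamma\|z\|^2\le(q\nabla\psi,\nabla z)-(f,z)\lesssim|A_k|^{1/2}(\|\nabla z\|+\|z\|).
\]
Hence the left-hand side is $\lesssim|A_k|$. With $m=2d/(d-1)$, the Sobolev inequality for $z^2\in W^{1,1}_0(\Omega)$ yields, for $l>k$,
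\[
(l-k)|A_l|^{1/m}\le\|z\|_m\lesssim(\|z\|\|\nabla z\|)^{1/2}\lesssim\gamma^{-1/4}|A_k|^{1/2}.
\]
As $m>2$, Stampacchia's lemma~\cite[Lemma~II.B.1]{KS} shows that $\epsilon:=\|(\psi-u)_+\|_\infty\lesssim\gamma^{-1/4}$.

For the other terms, it suffices to consider $\gamma'=\infty$. We subtract~\eqref{eq:state} from the variational inequality with $v=\max(u',u)$ and with $v=\min(u',u+\epsilon)$. Since $\lambda\ge0$ vanishes where $u>u'$, we obtain $0\le u'-u\le\epsilon$. This gives the bound for the objective. Further, $v=u+\frac{\epsilon}{\epsilon+c_0}(v_0-u)$ belongs to $K$. With $\lambda'=-\nabla\cdot(q\nabla u')-f$, which is bounded in $H^{-1}(\Omega)$, we conclude
\[
a\|\nabla(u'-u)\|^2\le\langle\lambda'-\lambda,u'-u\rangle\le\langle\lambda',u'-u\rangle\le\langle\lambda',v-u\rangle\lesssim\epsilon.\qedhere
\]
\end{proof}

To compare two controls $q,\tilde q$ for $\gamma<\infty$, let $\tilde u=S_\gamma(\tilde q)$ and $z=\tilde u-u$. Then
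\begin{equation}\label{eq:z}
\mathfrak a(z,\varphi):=(\tilde q\nabla z,\nabla\varphi)+(\tilde cz,\varphi)=-((\tilde q-q)\nabla u,\nabla\varphi)\quad\forall\varphi\in H^1_0(\Omega),
\end{equation}
where $\tilde c=\gamma\int_0^1\phi_\gamma'(\psi-u-tz)\,dt\in[0,2\gamma]$ is regarded as a fixed coefficient.

\begin{lemma}\label{lem:expansion}
With this notation,
\[
\Big|j_\gamma(\tilde q)-j_\gamma(q)-\frac\alpha2(\|\tilde q\|^2-\|q\|^2)+((\tilde q-q)\nabla\tilde u,\nabla p)\Big|\lesssim\gamma^2\|z\|^2.
\]
\end{lemma}
\begin{proof}
Testing~\eqref{eq:adjoint} with $z$ and~\eqref{eq:z} with $p$ gives
\[
(u-u_d,z)=-((\tilde q-q)\nabla\tilde u,\nabla p)+\big((\gamma\phi_\gamma'(\psi-u)-\tilde c)z,p\big).
\]
The last term is at most $M\gamma^2\|p\|_\infty\|z\|^2$ in modulus, and the tracking term changes by $(u-u_d,z)+\frac12\|z\|^2$.
\end{proof}

By~\eqref{eq:cont}, the derivative of $j_\gamma$ in the direction $\tilde q-q$ is therefore $(\alpha q-\nabla u\otimes\nabla p,\tilde q-q)$. We measure the violation of the first order condition by
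\[
\gap(q,Z)=\max_{A\in\cQ}\,(\alpha q-Z):(q-A),\qquad q\in\cQ,\ Z\in\R^{d\times d}.
\]
This function is Lipschitz continuous in $Z$ and depends only on the symmetric part of $Z$. The choice $A=P(Z/\alpha)$ shows
\begin{equation}\label{eq:gap}
\alpha|q-P(Z/\alpha)|^2\le\gap(q,Z).
\end{equation}

\begin{definition}\label{def:opt}
Let $\delta\ge0$ and $\varrho>0$. For $\gamma\le\infty$, a control $q\in\Qad$ is \emph{$(\delta,\varrho)$-optimal} for $(\mathrm P_\gamma)$ if $j_\gamma(q)\le j_\gamma(\tilde q)+\delta$ for all $\tilde q\in\Qad$ with $\|\tilde q-q\|_1\le\varrho$. For $\gamma<\infty$, it is \emph{$\delta$-stationary} if
\[
(\alpha q-\nabla u\otimes\nabla p,\tilde q-q)\ge-\delta\qquad\forall\tilde q\in\Qad.
\]
\end{definition}

A maximizer in the definition of $\gap$ can be selected measurably, by a spectral projection. Thus $\delta$-stationarity means $\|\gap(q,\nabla u\otimes\nabla p)\|_1\le\delta$. Local minimizers of $(\mathrm P_\gamma)$, $\gamma<\infty$, are $0$-stationary.

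The last lemma of this section allows us to lower the regularization parameter.

\begin{lemma}\label{lem:ekeland}
Let $q'$ be $(\delta,\varrho)$-optimal for $(\mathrm P_{\gamma'})$, and let $\gamma\le\gamma'$ be finite. Suppose that $0<\varepsilon\le\varrho/2$ and $\varepsilon^2\ge\delta+2\sup_{\Qad}|j_{\gamma'}-j_\gamma|$. Then there is $q\in\Qad$ with $\|q-q'\|_1\le\varepsilon$ and
\begin{equation}\label{eq:ekeland}
j_\gamma(q)\le j_\gamma(\tilde q)+\varepsilon\|\tilde q-q\|_1\qquad\forall\tilde q\in\Qad,\ \|\tilde q-q\|_1\le\varrho/2.
\end{equation}
This control is $C\varepsilon$-stationary for $(\mathrm P_\gamma)$, where $C$ is the $L^1$ diameter of $\Qad$.
\end{lemma}
\begin{proof}
On the complete metric space $\{\tilde q\in\Qad\mid\|\tilde q-q'\|_1\le\varrho\}$, the point $q'$ minimizes the continuous function $j_\gamma$ up to $\varepsilon^2$. Ekeland's principle~\cite{Ekeland} provides $q$. Differentiating~\eqref{eq:ekeland} along segments gives the last assertion.
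\end{proof}

\section{Oscillation of State and Adjoint}\label{sec:osc}
In this section, a \emph{triple} is any $(q,u,p)\in\Qad\times H^1_0(\Omega)^2$ such that
\[
g:=(\nabla\cdot(q\nabla u),\nabla\cdot(q\nabla p))\in L^2(\Omega)^2.
\]
We put $X=(\nabla u,q\nabla u)$, $Y=(\nabla p,q\nabla p)$ and, for $t>0$,
\[
\xi^t=\tfrac12(t^{1/2}\nabla u+t^{-1/2}\nabla p),\qquad\eta^t=\tfrac12(t^{1/2}\nabla u-t^{-1/2}\nabla p).
\]
For every $t$, the symmetric part of $\nabla u\otimes\nabla p$ is $\xi^t\otimes\xi^t-\eta^t\otimes\eta^t$.

Cubes are open and parallel to the axes. On a cube $U$, we denote the $L^2$ norm by $\|\cdot\|_U$ and the mean of $Z$ by $Z_U$, and we set $[Z]_U=\|Z-Z_U\|_U$. The space $L^2_{\rm sol}(U)$ is the orthogonal complement of $\nabla H^1(U)$ in $L^2(U;\R^d)$. Its elements have mean zero and are extended by zero.

\begin{definition}\label{def:quasi}
A triple is \emph{quasiminimal} on a cube $V\subset\Omega$ of side $r$, with constant $C_0$ and defect $e$, if $r^2\|g\|_V^2\le e$ and
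\begin{equation}\label{eq:quasi}
t[X]_U^2+t^{-1}[Y]_U^2\le C_0\big(\|q\xi^t-\zeta_0+\omega\|_U^2+\|\eta^t-\eta_0+\nabla w\|_U^2\big)+(t+t^{-1})e
\end{equation}
for all cubes $U\subset V$, all $t>0$, $\omega\in L^2_{\rm sol}(U)$ and $w\in H^1_0(U)$, and all $\zeta_0,\eta_0\in\R^d$ with $\zeta_0\cdot\eta_0=0$.
\end{definition}

We will verify this property in two situations. Both rest on a pointwise estimate.

\begin{lemma}\label{lem:algebra}
Let $\zeta_0\cdot\eta_0=0$. There are $q_0\in\cQ$ and $\xi_0\in\R^d$ with $q_0\xi_0=\zeta_0$ and $q_0\eta_0=a\eta_0$ such that, for all $q\in\cQ$ and $\xi,\eta\in\R^d$, the quantities
\begin{align*}
\cE&=|\xi-\xi_0|^2+|q\xi-\zeta_0|^2+|\eta-\eta_0|^2+|q\eta-a\eta_0|^2,\\
\cX&=\tfrac\alpha2(|q|^2-|q_0|^2)-(q-q_0)[\xi_0]+q[\xi-\xi_0]+a|\eta-\eta_0|^2+(q-aI)[\eta]
\end{align*}
satisfy $c\,\cE\le\cX$. If $b<2a$, then also
\begin{equation}\label{eq:monotone}
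c\,\cE\le(q\xi-\zeta_0)\cdot(\xi-\xi_0)+(q\eta-a\eta_0)\cdot(\eta-\eta_0)+\tfrac12\gap(q,\xi\otimes\xi-\eta\otimes\eta).
\end{equation}
The constant $c>0$ depends only on $a$ and $b$.
\end{lemma}
\begin{proof}
Let $\theta(x)=\min(b,\max(a,|x|^2/\alpha))$. The map $x\mapsto\theta(x)x$ is a bijection of $\R^d$. Let $\xi_0$ be the preimage of $\zeta_0$ and write $\theta=\theta(\xi_0)$. Choose an orthonormal basis with $\xi_0=|\xi_0|e_1$ and put $q_0=aI+(\theta-a)e_1\otimes e_1$. Then $q_0\xi_0=\zeta_0$. Moreover, $q_0\eta_0=a\eta_0$, since $e_1\cdot\eta_0=0$ or $\theta=a$.

With $D=q-q_0$, the first two terms of $\cX$ add up to
\[
\cX_0=\tfrac\alpha2|D|^2+(\alpha\theta-|\xi_0|^2)(q[e_1]-\theta)+\alpha a\sum_{i\ge2}(q[e_i]-a),
\]
and each summand is nonnegative. If $|\xi_0|^2\le2\alpha b$, the first one gives $|D\xi_0|^2\le4b\cX_0$. Otherwise $\theta=b$, and the second one gives $\cX_0\ge\frac12(bI-q)[\xi_0]\ge\frac1{2b}|D\xi_0|^2$. Write $\xi'=\xi-\xi_0$, $\eta'=\eta-\eta_0$ and $\hat q=q-aI$. Since
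\[
q\xi-\zeta_0=q\xi'+D\xi_0,\qquad q\eta-a\eta_0=a\eta'+\hat q\eta,\qquad|\hat q\eta|^2\le b\,\hat q[\eta],
\]
the first assertion follows.

For the second one, we take $A=q_0$ in the definition of $\gap$. As $\alpha q:D\ge\cX_0+D[\xi_0]$, we find
\[
D[\xi]-D[\xi_0]+\gap\ge\cX_0+D[\eta]\ge\cX_0+\hat q[\eta]-(b-a)|\eta'|^2.
\]
The last step uses $(q_0-aI)[\eta]=(q_0-aI)[\eta']$. Further,
\begin{align*}
(q\xi-\zeta_0)\cdot\xi'&=\tfrac12(q+q_0)[\xi']+\tfrac12(D[\xi]-D[\xi_0]),\\
(q\eta-a\eta_0)\cdot\eta'&=a|\eta'|^2+\tfrac12\big(\hat q[\eta+\eta']-\hat q[\eta]-\hat q[\eta']\big).
\end{align*}
Thus the right-hand side of~\eqref{eq:monotone} is at least
\[
\tfrac12\cX_0+a|\xi'|^2+\tfrac12\hat q[\eta+\eta']+(2a-b)|\eta'|^2.
\]
This dominates a positive multiple of $\cX$, because $\hat q[\eta]\le2\hat q[\eta+\eta']+2b|\eta'|^2$.
\end{proof}

In the next two proofs, $U,t,\omega,w,\zeta_0,\eta_0$ are as in Definition~\ref{def:quasi}, and we omit the index $t$. The parallelogram law and Friedrichs' inequality $\|w\|\le r\|\nabla w\|$ give
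\begin{equation}\label{eq:aux}
\begin{gathered}
t[X]_U^2+t^{-1}[Y]_U^2\le2\int_U\cE,\qquad
\|\nabla w\|^2\le2\|\eta-\eta_0+\nabla w\|_U^2+2\int_U\cE,\\
|(q\eta,\nabla w)|\le(t+t^{-1})^{1/2}\,r\|g\|_U\|\nabla w\|.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:stationary}
If $b<2a$, every triple is quasiminimal on every cube $V\subset\Omega$ of side $r$, with $C_0=C_0(a,b)$ and defect
\[
e=C(a,b)\int_V\gap(q,\nabla u\otimes\nabla p)+r^2|g|^2.
\]
\end{lemma}
\begin{proof}
We integrate~\eqref{eq:monotone} over $U$. Since $\xi-\xi_0$ is a gradient and $\nabla w$ has mean zero, the first two terms on the right contribute
\[
\int_U(q\xi-\zeta_0+\omega)\cdot(\xi-\xi_0)+(q\eta-a\eta_0)\cdot(\eta-\eta_0+\nabla w)-q\eta\cdot\nabla w.
\]
Young's inequality and~\eqref{eq:aux} yield~\eqref{eq:quasi}.
\end{proof}

For arbitrary bounds $a<b$, we compare with a control that is constant on $U$.

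\begin{lemma}\label{lem:minimal}
Let $q$ satisfy~\eqref{eq:ekeland}, with state $u$ and adjoint $p$. Then $(q,u,p)$ is quasiminimal on every cube $V\subset\Omega$ of side $r\le c_1\gamma^{-1/2}$, with $C_0=C_0(a,b)$ and defect
\[
e=C\int_V\varepsilon+\gamma^4r^{2\nu}|\nabla u|^2+r^2|g|^2.
\]
Here, $C\lesssim1$, and $c_1\in(0,1]$ depends only on $d,a,b,\varrho$.
\end{lemma}
\begin{proof}
Let $\tilde q=q_0$ on $U$ and $\tilde q=q$ elsewhere, and now put $D=\tilde q-q$. For small $c_1$, this control can be used in~\eqref{eq:ekeland}.

We first bound the remainder in Lemma~\ref{lem:expansion}. Let $\varphi\in H^1_0(\Omega)$ solve $\mathfrak a(\varphi,\cdot)=(z,\cdot)$. Then $\|\varphi\|\lesssim\|z\|$, and hence $\|\nabla\cdot(\tilde q\nabla\varphi)\|\lesssim\gamma\|z\|$. By~\eqref{eq:z} and~\eqref{eq:groger},
\[
\|z\|^2=-(D\nabla u,\nabla\varphi)\lesssim\gamma r^\nu\|\nabla u\|_U\|z\|.
\]
Consequently, $\gamma^2\|z\|^2\lesssim\gamma^4r^{2\nu}\|\nabla u\|_U^2$.

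For $F\in L^2(\Omega;\R^d)$, define $TF\in H^1_0(\Omega)$ by $\mathfrak a(TF,\cdot)=(F,\nabla\cdot)$. The symmetric form $B(F,F')=\mathfrak a(TF,TF')$ satisfies
\[
B(F,F)=\max_{v\in H^1_0(\Omega)}2(F,\nabla v)-\mathfrak a(v,v).
\]
Since $z=-T(D\nabla u)$, polarization gives
\[
-(D\nabla\tilde u,\nabla p)=\big\{B(D\xi,D\xi)-(D\xi,\xi)\big\}+\big\{(D\eta,\eta)-B(D\eta,D\eta)\big\}.
\]
In $B(D\xi,D\xi)$, we may replace $D\xi$ by $D\xi-\omega$, drop $\tilde c\ge0$, and maximize pointwise. Using $(\xi,\omega)=0$, we bound the first brace by
\[
\int_Uq_0^{-1}[D\xi-\omega]-D[\xi]=\int_Uq_0^{-1}[q\xi+\omega]-q[\xi].
\]
The choice $v=-w$ bounds the second brace by
\[
\int_Uq_0[\eta+\nabla w]-q[\eta]-2q\eta\cdot\nabla w+2\gamma w^2.
\]
As $\omega$ and $\nabla w$ have mean zero, expanding the squares shows
\begin{multline*}
\int_U\tfrac\alpha2(|q_0|^2-|q|^2)+q_0^{-1}[q\xi+\omega]-q[\xi]+q_0[\eta+\nabla w]-q[\eta]\\
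=\int_Uq_0^{-1}[q\xi-\zeta_0+\omega]+q_0[\eta-\eta_0+\nabla w]-\cX.
\end{multline*}
Hence~\eqref{eq:ekeland} and Lemmas~\ref{lem:expansion} and~\ref{lem:algebra} imply
\begin{align*}
c\int_U\cE\le{}&a^{-1}\|q\xi-\zeta_0+\omega\|_U^2+b\|\eta-\eta_0+\nabla w\|_U^2+2|(q\eta,\nabla w)|\\
&+2c_1^2\|\nabla w\|^2+C\varepsilon|U|+C\gamma^4r^{2\nu}\|\nabla u\|_U^2.
\end{align*}
For small $c_1$, Young's inequality and~\eqref{eq:aux} give~\eqref{eq:quasi}.
\end{proof}

To use~\eqref{eq:quasi}, we have to choose $t$ such that the means of $q\xi^t$ and $\eta^t$ are orthogonal. This choice depends on the cube. We therefore work with
\[
\osc(V)=[X]_V\|Y\|_V+\|X\|_V[Y]_V\le\Lambda(V):=\|X\|_V^2+\|Y\|_V^2.
\]
The quantity $\osc$ increases with the cube and is invariant under $(u,p)\mapsto(tu,p/t)$. It is also superadditive. Indeed, divide $V$ into $N^d$ congruent cubes $V'$, and let $\Pi$ denote averaging over these cubes. By the Cauchy--Schwarz inequality,
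\begin{equation}\label{eq:super}
\begin{aligned}
\sum_{V'}\osc(V')\le{}&\|Y\|_V\big([X]_V^2-\|\Pi X-X_V\|_V^2\big)^{1/2}\\
&+\|X\|_V\big([Y]_V^2-\|\Pi Y-Y_V\|_V^2\big)^{1/2}\le\osc(V).
\end{aligned}
\end{equation}
We write $\frac12V$ for the concentric cube of half the side length.

\begin{lemma}\label{lem:decay}
There is an even integer $N=N(C_0,d,a,b)$ such that every triple that is quasiminimal on $V$, with constant $C_0$ and defect $e$, satisfies
\[
\osc(\tfrac12V)\le2^{-d-1}\osc(V)+N\Big(\osc(V)-\sum_{V'}\osc(V')\Big)+N\sqrt{e\Lambda(V)}.
\]
\end{lemma}
\begin{proof}
Suppose that there is a counterexample for every even $N$. We omit the index $N$ and pass to subsequences freely. With $\epsilon=2^{-d-1}$, we have $\osc(V)>0$ and
\begin{equation}\label{eq:contra}
\frac{\osc(\frac12V)}{\osc(V)}>\epsilon,\qquad\sum_{V'}\frac{\osc(V')}{\osc(V)}>1-\frac1N,\qquad\frac{e\Lambda(V)}{\osc(V)^2}<\frac1{N^2}.
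\end{equation}
Only the restrictions to $V$ matter. After an $L^2$-isometric rescaling of the fields, we may assume that $V$ is the unit cube.

If $u$ and $p$ are multiplied by $c_u,c_p>0$, then $\osc$ is multiplied by $c_uc_p$. By~\eqref{eq:quasi} with $tc_u/c_p$ in place of $t$, the new triple is quasiminimal with defect $(c_u^2+c_p^2)e$. We take $c_u=\|Y\|_V/\osc(V)$ and $c_p=\|X\|_V/\osc(V)$, and obtain
\[
\|X\|_V=\|Y\|_V=\osc(V)=:R\ge\tfrac12,\qquad[X]_V+[Y]_V=1,\qquad e\to0.
\]
In particular, $g\to0$ in $L^2(V)$. By~\eqref{eq:super} and~\eqref{eq:contra},
\[
\|\Pi X-X_V\|_V^2+\|\Pi Y-Y_V\|_V^2\le2/N.
\]
As $\Pi$ tends strongly to the identity, $X-X_V$ and $Y-Y_V$ converge weakly to zero. The first inequality in~\eqref{eq:contra} gives
\begin{equation}\label{eq:lower}
[X]_{\frac12V}+[Y]_{\frac12V}>\epsilon,\qquad\min\big(\|X\|_{\frac12V},\|Y\|_{\frac12V}\big)>\epsilon/2.
\end{equation}

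We now choose the weight. We claim that
\[
A_u=(q\nabla u)_V\cdot(\nabla u)_V\quad\text{and}\quad A_p=(q\nabla p)_V\cdot(\nabla p)_V
\]
are bounded from below by a positive multiple of $R^2$ along a subsequence. If $R\to\infty$, this follows from $A_u\ge\int_Vq[\nabla u]-1\ge aR^2/(1+b^2)-1$. If $R$ is bounded, the means converge along a subsequence. Take $\chi\in C_c^\infty(V;[0,1])$ with $\chi=1$ on $\frac12V$. The div-curl lemma, see, e.g.,~\cite{Allaire}, gives $\int\chi\,q[\nabla u]-A_u\int\chi\to0$, and the claim follows from~\eqref{eq:lower}. The argument for $A_p$ is the same. Now
\[
4(q\xi^t)_V\cdot(\eta^t)_V=tA_u-t^{-1}A_p+A',
\]
where $A'$ does not depend on $t$, and $A_u,A_p,|A'|\le R^2$. This expression vanishes at some $t=t_N$, and these roots stay in a compact subset of $(0,\infty)$.

For this $t$, let $\zeta_0=(q\xi^t)_V$ and $\eta_0=(\eta^t)_V$. Write $F=q\xi^t-\zeta_0$ and $\nabla y=\eta^t-\eta_0$ with $y_V=0$. Then $F$ and $\nabla y$ converge weakly to zero, while $\nabla\cdot F\to0$ and $y\to0$ in $L^2(V)$. Let $C_1$ bound $\|F\|_V^2+\|\nabla y\|_V^2$.

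Fix $L\in\mathbb N$ and strictly increasing concentric cubes $\frac12V=U_0\subset\dots\subset U_L=V$. Along a subsequence, there is one index $i$ such that the integral of $|F|^2+|\nabla y|^2$ over $U_i\setminus U_{i-1}$ is at most $C_1/L$. Let $U=U_i$ and take $\chi\in C_c^\infty(U;[0,1])$ with $\chi=1$ on $U_{i-1}$. We decompose
\[
\chi F=\nabla\varphi-\omega,\qquad\varphi\in H^1(U),\quad\varphi_U=0,\quad\omega\in L^2_{\rm sol}(U).
\]
The functions $\varphi$ are bounded in $H^1(U)$, hence precompact in $L^2(U)$. Therefore
\[
\|\nabla\varphi\|_U^2=-\int_U(\chi\nabla\cdot F+F\cdot\nabla\chi)\varphi\to0.
\]
With $w=-\chi y$, we have
\[
F+\omega=(1-\chi)F+\nabla\varphi,\qquad\nabla y+\nabla w=(1-\chi)\nabla y-y\nabla\chi.
\]
Thus~\eqref{eq:quasi} gives $\limsup(t[X]_U^2+t^{-1}[Y]_U^2)\le C_0C_1/L$. For large $L$, this contradicts~\eqref{eq:lower}.
\end{proof}

Averaging over all positions of the cube turns this inequality into algebraic decay.

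\begin{proposition}\label{prop:translation}
Fix $C_0,c_1>0$. There is $\beta\in(0,\nu)$, depending only on $C_0,\Omega,a,b$, with the following property. Let $\Gamma\ge1$ and $\varepsilon\ge0$, and let a triple satisfy
\[
\|\nabla u\|+\|\nabla p\|\lesssim1,\qquad\|g\|\lesssim\Gamma,\qquad\|\gap(q,\nabla u\otimes\nabla p)\|_1\lesssim\varepsilon.
\]
For each $r\le\min(1,c_1\Gamma^{-1/2})$, let it be quasiminimal on all cubes $V\subset\Omega$ of side $r$, with constant $C_0$ and defect $\int_VE_r$, where $E_r\ge0$ and $\|E_r\|_1\lesssim\varepsilon+\Gamma^4r^{2\nu}$. Then
\[
\|\Delta_hq\|_1\lesssim\sqrt\varepsilon+\Gamma^2|h|^\beta\qquad\forall h\in\R^d.
\]
\end{proposition}
\begin{proof}
Let $V_r(x)$ be the cube with center $x$ and side $r$, and put
\[
G(r)=r^{-d}\int_{\R^d}\osc(V_r(x))\,dx\le\|X\|^2+\|Y\|^2\lesssim1.
\]
Let $r\le\min(1,c_1\Gamma^{-1/2})$. We apply Lemma~\ref{lem:decay} to the cubes contained in $\Omega$. By the Cauchy--Schwarz inequality, their defects contribute $\lesssim\|E_r\|_1^{1/2}$. For cubes meeting $\partial\Omega$, we use $\osc(\frac12V)\le\Lambda(V)$. These contribute $\lesssim\Gamma^2r^{2\nu}$ by~\eqref{eq:groger}. Integration gives
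\[
2^{-d}G(r/2)\le2^{-d-1}G(r)+N\big(G(r)-G(r/N)\big)+C(\sqrt\varepsilon+\Gamma^2r^\nu).
\]
Since $N$ is even, \eqref{eq:super} implies $G(r/N)\le G(r/2)$. Hence
\[
G(r/N)\le\Theta G(r)+C(\sqrt\varepsilon+\Gamma^2r^\nu),\qquad\Theta=\frac{N+2^{-d-1}}{N+2^{-d}}<1.
\]
After enlarging $C$, this also holds for $c_1\Gamma^{-1/2}<r\le1$, where $\Gamma^2r^\nu\ge c_1$. Choose $\beta>0$ with $N^{-\beta}>\max(\Theta,N^{-\nu})$. Iteration yields $G(r)\lesssim\sqrt\varepsilon+\Gamma^2r^\beta$ for $r=N^{-k}$, $k\ge0$.

It suffices to consider $0<|h|\le\frac12$. Take $r=N^{-k}$ with $r/N<2|h|\le r$, and let $Z=\nabla u\otimes\nabla p$. On every cube,
\[
\int_V|Z-(\nabla u)_V\otimes(\nabla p)_V|\le\osc(V).
\]
For each $y$, the centers $x$ with $y,y+h\in V_r(x)$ form a set of measure at least $(r/2)^d$. By Fubini's theorem, $\|\Delta_hZ\|_1\le2^{d+1}G(r)$. Finally, $P$ is Lipschitz continuous and $\|q-P(Z/\alpha)\|_1\lesssim\sqrt\varepsilon$ by~\eqref{eq:gap}.
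\end{proof}

\section{Uniform Fractional Regularity}\label{sec:main}
The bound in Proposition~\ref{prop:translation} grows only polynomially in $\Gamma$. We can therefore balance it against the regularization error, which gives our main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:reg}, there is $s\in(0,1)$, depending only on $\Omega$, $q_{\min}$ and $q_{\max}$, with the following property. Let $q\in\Qad$ and $\delta\ge0$, and suppose that
\begin{enumerate}
\item[(a)] $1\le\gamma\le\infty$ and $q$ is $(\delta,\varrho)$-optimal for $(\mathrm P_\gamma)$, or
\item[(b)] $q_{\max}<2q_{\min}$, $1\le\gamma<\infty$ and $q$ is $\delta$-stationary for $(\mathrm P_\gamma)$.
\end{enumerate}
Then $q$ and $u=S_\gamma(q)$ satisfy
\[
\|\Delta_hq\|_1+\|\Delta_h\nabla u\|^2\le C(|h|+\delta)^s\qquad\forall h\in\R^d.
\]
The constant $C$ depends on the data and, in case (a), on $\varrho$. It is independent of $\gamma$, $\delta$ and $q$.
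\end{theorem}
\begin{proof}
The left-hand side is bounded, so we may assume that $\ell=|h|+\delta>0$ is small. Let $C_0$ be the constant of Lemma~\ref{lem:minimal}, enlarged to that of Lemma~\ref{lem:stationary} if $b<2a$. With the corresponding $\beta$, put $\Gamma=\ell^{-\beta/3}$, so that $\Gamma^2|h|^\beta\le\ell^{\beta/3}$. We first show
\begin{equation}\label{eq:qbound}
\|\Delta_hq\|_1\lesssim\ell^{s_0},\qquad s_0=\beta\nu/96.
\end{equation}

In case (a), let $\gamma_*=\min(\gamma,\Gamma)$. By Lemma~\ref{lem:rate}, $\sup|j_\gamma-j_{\gamma_*}|\lesssim\ell^{\beta/12}$. Thus Lemma~\ref{lem:ekeland} applies with $\varepsilon=C\ell^{\beta/24}$. It gives a control $q_*$ with $\|q_*-q\|_1\le\varepsilon$ that satisfies~\eqref{eq:ekeland} for $\gamma_*$. By Lemmas~\ref{lem:bounds}, \ref{lem:ekeland} and~\ref{lem:minimal}, Proposition~\ref{prop:translation} applies to $q_*$ with its state and adjoint. Hence
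\[
\|\Delta_hq\|_1\le2\varepsilon+\|\Delta_hq_*\|_1\lesssim\ell^{\beta/48}.
\]

In case (b), we keep the control and smooth its state $u$ and adjoint $p$. Let $u_*=S_{\gamma_*}(q)$ with $\gamma_*=\min(\gamma,\Gamma^{\nu/2})$. Then
\[
\|\nabla(u-u_*)\|\lesssim\Gamma^{-\nu/16},\qquad\|\nabla\cdot(q\nabla u_*)\|\lesssim\Gamma^{\nu/2}.
\]
Let $p_*=p-y$, where $y\in H^1_0(\Omega)$ solves
\[
-\nabla\cdot(q\nabla y)+\Gamma^2y=-\nabla\cdot(q\nabla p).
\]
By Lemma~\ref{lem:bounds}, the right-hand side is bounded in $H^{-1}(\Omega)$ and in $L^1(\Omega)$. Testing with $y$ gives $\|\nabla y\|+\Gamma\|y\|\lesssim1$, and so $\|\nabla\cdot(q\nabla p_*)\|=\Gamma^2\|y\|\lesssim\Gamma$. Testing with $\tau_k(y)$, $k=\Gamma^{-1/2}$, gives $\int_{\{|y|<k\}}|\nabla y|^2\lesssim\Gamma^{-1/2}$. Since $|\{|y|\ge k\}|\lesssim\Gamma^{-1}$, estimate~\eqref{eq:groger} yields
\[
\|\nabla u_*\otimes\nabla y\|_1\lesssim\Gamma^{-1/4}+\Gamma^{-\nu}\Gamma^{\nu/2}.
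\]
By Lipschitz continuity of $\gap$, we conclude
\[
\|\gap(q,\nabla u_*\otimes\nabla p_*)\|_1\lesssim\delta+\Gamma^{-\nu/16}\lesssim\varepsilon:=\ell^{\beta\nu/48}.
\]
Lemma~\ref{lem:stationary} and Proposition~\ref{prop:translation}, applied to $(q,u_*,p_*)$, give~\eqref{eq:qbound}.

It remains to estimate the state in both cases. Now let $\gamma_*=\min(\gamma,\ell^{-s_0\nu/3})$, $u_*=S_{\gamma_*}(q)$ and $y=\Delta_hu_*$. Then $\|y\|\lesssim\ell$ and $\|\nabla y\|\lesssim1$. Put
\[
\chi(x)=\min\big(1,(\ell^{-1/2}\operatorname{dist}(x,\R^d\setminus\Omega)-2)_+\big).
\]
On a neighborhood of the support of $\chi$, we have
\[
\nabla\cdot(q\nabla y)=\Delta_h\big(\nabla\cdot(q\nabla u_*)\big)-\nabla\cdot\big((\Delta_hq)\nabla u_*(\cdot+h)\big).
\]
We test with $\chi y$ and use~\eqref{eq:groger}, \eqref{eq:qbound} and Lemma~\ref{lem:bounds} to get
\[
\int\chi|\nabla y|^2\lesssim\ell^{1/2}+\gamma_*\ell+\gamma_*\ell^{s_0\nu}.
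\]
Applying~\eqref{eq:groger} on a boundary strip of width $4\ell^{1/2}$ gives $\int_{\{\chi<1\}}|\nabla y|^2\lesssim\gamma_*^2\ell^\nu$. Altogether, $\|\nabla y\|^2\lesssim\ell^{s_0\nu/3}$. Lemma~\ref{lem:rate} shows $\|\nabla(u-u_*)\|^2\lesssim\ell^{s_0\nu/12}$, and the theorem follows with $s=s_0\nu/12$.
\end{proof}

Since $\|\Delta_hq\|_m^m\lesssim\|\Delta_hq\|_1$, Remark~\ref{rem:compact} applies to $q-aI$ for every $m<\infty$. This has the following consequences, without any restriction on $q_{\max}/q_{\min}$.

\begin{corollary}\label{cor:regularity}
For $1\le\gamma\le\infty$, problem $(\mathrm P_\gamma)$ has a global minimizer. Every local minimizer $\bar q$, with state $\bar u$, satisfies
\begin{equation}\label{eq:spaces}
\begin{aligned}
\bar q&\in W^{\sigma,m}(\Omega;\R^{d\times d})&&\text{for }1\le m<\infty,\ 0<\sigma<s/m,\\
\bar u&\in H^{1+\sigma}(\Omega)&&\text{for }0<\sigma<s/2.
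\end{aligned}
\end{equation}
Restricting $(\mathrm P_\gamma)$ to controls that are piecewise constant on a cubic grid of width $r\le1$ raises the optimal value by at most $Cr^{s\nu/5}$, with $C$ independent of $\gamma$.
\end{corollary}
\begin{proof}
A minimizing sequence is $(\delta_k,1)$-optimal with $\delta_k\to0$. By Theorem~\ref{thm:main} and Remark~\ref{rem:compact}, it has an accumulation point, which is optimal by continuity. The same two results with $\delta=0$ give~\eqref{eq:spaces}.

The cell averages $q_r$ of a global minimizer $\bar q$ are admissible and satisfy $\|q_r-\bar q\|_1\lesssim r^s$. For $\Gamma\ge1$, we compare $j_\gamma$ with $j_{\min(\gamma,\Gamma)}$. By~\eqref{eq:groger}, \eqref{eq:cont} and Lemmas~\ref{lem:bounds} and~\ref{lem:rate},
\[
j_\gamma(q_r)-j_\gamma(\bar q)\lesssim\Gamma^{-1/4}+\Gamma r^{s\nu}.
\]
The choice $\Gamma=r^{-4s\nu/5}$ proves the last assertion.
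\end{proof}

\section{Limiting Optimality Conditions}\label{sec:limit}
We now let $\gamma\to\infty$. The next theorem strengthens~\cite[Theorem~4.4]{SimonWollner}. Global minimizers of the regularized problems satisfy its hypotheses with $\delta_k=0$.

\begin{theorem}\label{thm:limit}
Let $\gamma_k\to\infty$ and $\delta_k\to0$. Let $q_k$ be $\delta_k$-stationary for $(\mathrm P_{\gamma_k})$, with $u_k,\lambda_k,p_k,\mu_k$ given by~\eqref{eq:state} and~\eqref{eq:adjoint}. Suppose that $q_{\max}<2q_{\min}$, or that each $q_k$ is also $(\delta_k,\varrho)$-optimal with $\varrho$ independent of $k$. Then, along a subsequence,
\begin{align*}
q_k&\to\bar q&&\text{in }L^m(\Omega;\R^{d\times d})\text{ for all }m<\infty,\\
u_k&\to\bar u=S_\infty(\bar q)&&\text{in }H^1_0(\Omega),\\
p_k&\to\bar p&&\text{weakly in }H^1_0(\Omega)\text{ and strongly in }W^{1,m}(\Omega)\text{ for }m<2,
\end{align*}
and $\lambda_k\to\bar\lambda$, $\mu_k\rightharpoonup\bar\mu$ in $H^{-1}(\Omega)$. The limits satisfy~\eqref{eq:spaces}. If all $\delta_k$ vanish, then $q_k$ and $u_k$ converge strongly in the spaces in~\eqref{eq:spaces}. Moreover, for all $0\le\varphi\in C_c^\infty(\Omega)$,
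\begin{subequations}\label{eq:C}
\begin{gather}
-\nabla\cdot(\bar q\nabla\bar u)=f+\bar\lambda,\qquad-\nabla\cdot(\bar q\nabla\bar p)=\bar u-u_d-\bar\mu,\label{eq:C1}\\
\langle\bar\lambda,|\bar p|\rangle=0,\qquad\langle\bar\mu,\varphi(\bar u-\psi)\rangle=0,\qquad\langle\bar\mu,\varphi\bar p\rangle\ge0,\label{eq:C2}\\
\bar q=P(\alpha^{-1}\nabla\bar u\otimes\nabla\bar p)\quad\text{a.e. in }\Omega.\label{eq:C3}
\end{gather}
\end{subequations}
If the $q_k$ are global minimizers, then $\bar q$ is a global minimizer of~\eqref{eq:P}.
\end{theorem}
\begin{proof}
The convergence and regularity of controls and states follow from Theorem~\ref{thm:main} and Remark~\ref{rem:compact}. Lemma~\ref{lem:rate} and~\eqref{eq:cont} identify $\bar u$ and give the assertion on global minimizers. By Lemma~\ref{lem:bounds}, we may assume $p_k\rightharpoonup\bar p$. The controls are bounded and converge in measure. Hence $q_k\nabla u_k\to\bar q\nabla\bar u$ and $q_k\nabla p_k\rightharpoonup\bar q\nabla\bar p$ in $L^2$. This proves the convergence of the multipliers and~\eqref{eq:C1}.

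For $y_k=p_k-\bar p$, we use the truncation argument of~\cite{BoccardoMurat}. For fixed $l>0$, we have $\tau_l(y_k)\rightharpoonup0$ in $H^1_0(\Omega)$, and therefore
\[
a\int_{\{|y_k|<l\}}|\nabla y_k|^2\le(u_k-u_d-\mu_k,\tau_l(y_k))-(q_k\nabla\bar p,\nabla\tau_l(y_k))\le Cl+o(1).
\]
Since $|\{|y_k|\ge l\}|\to0$ and $l$ is arbitrary, $\nabla y_k\to0$ in $L^1$, and thus in $L^m$ for $m<2$. Now~\eqref{eq:C3} follows from~\eqref{eq:gap}.

By Assumption~\ref{ass:reg} and Lemmas~\ref{lem:bounds} and~\ref{lem:rate},
\[
(\lambda_k,|p_k|)+\|\mu_k(u_k-\psi)\|_1\le(M+1)\|(\psi-u_k)_+\|_\infty\|\mu_k\|_1\to0.
\]
As $|p_k|\rightharpoonup|\bar p|$ and $\varphi(u_k-\psi)\to\varphi(\bar u-\psi)$ in $H^1_0(\Omega)$, we obtain both equalities in~\eqref{eq:C2}. Finally,
\[
0\le(\mu_k,\varphi p_k)=(u_k-u_d,\varphi p_k)-(q_k\nabla p_k,p_k\nabla\varphi)-\|\varphi^{1/2}q_k^{1/2}\nabla p_k\|^2.
\]
The first two terms on the right converge, and $q_k^{1/2}\nabla p_k\rightharpoonup\bar q^{1/2}\nabla\bar p$. Weak lower semicontinuity gives the inequality in~\eqref{eq:C2}.
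\end{proof}

These conditions are not restricted to limits of regularized minimizers.

\begin{corollary}
For every local minimizer $\bar q$ of~\eqref{eq:P}, with state $\bar u$, there are $\bar p\in H^1_0(\Omega)$ and $\bar\lambda,\bar\mu\in H^{-1}(\Omega)$ satisfying~\eqref{eq:C}.
\end{corollary}
\begin{proof}
The control $\bar q$ is $(0,\varrho)$-optimal for some $\varrho>0$. For large $k$, we apply Lemma~\ref{lem:ekeland} with $\gamma'=\infty$, $\gamma=k$ and $\varepsilon_k=Ck^{-1/8}$, as permitted by Lemma~\ref{lem:rate}. The resulting controls converge to $\bar q$. They are $C\varepsilon_k$-stationary and $(\varepsilon_k\varrho/2,\varrho/2)$-optimal, so Theorem~\ref{thm:limit} applies.
\end{proof}

\begin{remark}
The exponent $s$ comes from the compactness argument in Lemma~\ref{lem:decay}. It is not explicit, and we do not claim that it is optimal. The condition $q_{\max}<2q_{\min}$ enters only through~\eqref{eq:monotone}. We do not know whether stationarity alone suffices for arbitrary control bounds.
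\end{remark}

\end{document}
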